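# Lipschitz Efficient Values and their Sensitivity in Convex Multiobjective Programming. The Case of Finitely Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex program with $n$ constraints whose objective takes values in an arbitrary Banach space, ordered by a cone with a bounded base. Suppose that, for right side vectors in an open convex set, its value sets are nonempty and closed and a given uniformly positive weight is bounded below on them. We prove that efficient solutions can be chosen, each optimal for a weight within a prescribed distance $\eta>0$ of the given one, so that the optimum value is locally Lipschitz, is Fréchet differentiable outside a countably $(n-1)$-rectifiable set, and has a differential which solves the dual program up to sign. If the value sets are $K$-Lipschitz, the Lipschitz constant is at most $K/\eta$ times a number depending only on $n$, whatever the number of objectives.

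**Key words and phrases.** Convex program, dual program, Ekeland's principle, Lipschitz selection, sensitivity.

## 1 Introduction

The optimum value of a scalar convex program is a convex function of the right side vector $b\in\mathbb R^n$. On an open set where it is finite, it is therefore locally Lipschitz and differentiable outside countably many Lipschitz hypersurfaces [17], and its differential is a dual solution up to sign. With several objectives, the optimum value $F(b)$ depends on a choice among efficient solutions, and none of these properties is automatic.

Balbás and Jiménez Guerra [3] compute $F'$ when a differentiable family of dual solutions exists. In [4] they assume that $F$ is differentiable, and characterize by a homogeneity condition the case in which $-F'$ is a dual solution associated to the primal one. Their objectives take values in a Banach space. Other works describe set-valued derivatives of the efficient frontier, or of the set of optimum values for a fixed weight ([6], [10], [12], [15]). These results leave open whether a regular choice of efficient values exists. A fixed weight need not admit even a continuous one (Section 6).

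Two other lines of work are close to this question. Ekeland points and efficient points have semicontinuity properties ([1], [2]), and parametric variational principles give perturbed minimizers which depend continuously on a parameter ([7], [11], [16]). Lipschitz selection theorems of Steiner type concern convex-valued maps, which efficient frontiers are not, and their constants depend on the dimension of the values ([9], [13]).

Our main result is Theorem 5.2. It assumes finitely many constraints, a uniformly positive weight, and nonempty closed value sets on which that weight is bounded below. It states that the three scalar properties hold for a suitable choice of efficient solutions, provided that the weight may vary in an arbitrarily small ball. The objective space is any Banach space, and need not have the Radon–Nikodým property. For homogeneous programs on a proper open convex cone, Theorem 5.3 gives a choice which is also homogeneous, so that its differential is an associated dual solution. To our knowledge, the Lipschitz bound independent of the number of objectives is new even when this number is finite.

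Both theorems follow from a Lipschitz version of Ekeland's principle, Theorem 3.1, proved by induction on $n$. In Section 3 we solve the problem exactly on hypersurfaces which carry the large kinks of the value function, and we fix those solutions by small penalties. In Section 4 we show that what remains is a problem of the same kind and half the size, and we iterate. Section 5 treats programs, and Section 6 examines the assumptions.

## 2 Preliminaries and notations

Let $\Omega$ be a convex subset of a vector space and $Y$ a Banach space ordered by a closed convex cone $Y_+\ne\{0\}$. The Euclidean space $\mathbb R^n$ is also ordered by a closed convex cone, so equality constraints are allowed. Let $f:\Omega\to Y$ and $g:\Omega\to\mathbb R^n$ be convex. For $b$ in a nonempty open convex set $B\subset\mathbb R^n$ consider
$$\operatorname{Min} f(x),\qquad x\in\Omega,\quad g(x)\le b. \tag{2.1}$$
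The *value set* is $V(b)=\{f(x):x\in\Omega,\ g(x)\le b\}+Y_+$. The graph of $V$ is convex. We fix $T\in Y^*$ with $\|T\|=1$ and assume:

**(A1)** There is $\eta_0>0$ such that $T(y)\ge\eta_0\|y\|$ for $y\in Y_+$.

**(A2)** For $b\in B$, the set $V(b)$ is nonempty and closed, and $T$ is bounded below on it.

A functional satisfying (A1) exists exactly when $Y_+$ has a closed bounded base. Condition (A2) holds if the programs are feasible, $\Omega$ is weakly compact in a Banach space, and $f,g$ are continuous.

Let $S\in Y^*$ be strictly positive on $Y_+\setminus\{0\}$. A feasible point minimizing $Sf$ is called *$S$-optimal*, and it is efficient. We use the dual of [3], [4] with scalar weights. Fix $e\in Y_+\setminus\{0\}$. An operator $G\in L(\mathbb R^n,Y)$ is *dual feasible* if $SG\ge0$ and $d(S,G)=\inf_\Omega(Sf+SGg)$ is finite. Its dual value is
$$\Psi(S,G)=d(S,G)\,e/S(e)-G(b).$$
It is *dual $S$-optimal* if it maximizes $S\Psi(S,\cdot)$. It is *associated* to an $S$-optimal $x_b$ if moreover $\Psi(S,G)=f(x_b)$.

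A subset of $\mathbb R^n$ is *thin* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{n-1}$. Thin sets are Lebesgue null, and countable if $n=1$.

From now on $E$ is a Banach space. The symbol $c_n$ denotes positive constants depending only on $n$, and $C(\dots)$ denotes constants depending only on $n$ and the listed quantities. No constant depends on $E$.

A point $y$ is *$s$-stationary* for $h:E\to\mathbb R\cup\{+\infty\}$ if $h(y)$ is finite and $h(y')\ge h(y)-s\|y'-y\|$ for all $y'$. Let $h$ be proper, lower semicontinuous and bounded below. If $h(y_0)<\infty$, Ekeland's principle [8] gives an $s$-stationary $y$ with $h(y)+s\|y-y_0\|\le h(y_0)$.

**Lemma 2.1.** For such an $h$, let $h_\lambda(y)=\inf_{y'}\{h(y')+\lambda\|y'-y\|\}$. If $s<\lambda$, every $s$-stationary point of $h_\lambda$ is $s$-stationary for $h$.

*Proof.* Let $y$ be such a point and $(y_k)$ a minimizing sequence for $h_\lambda(y)$. Since $h\ge h_\lambda$,
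$$h(y_k)+\lambda\|y_k-y\|\ge h_\lambda(y)+(\lambda-s)\|y_k-y\|.$$
Hence $y_k\to y$ and $h(y)=h_\lambda(y)$, which gives the claim. ∎

A *scale* is a $1$-Lipschitz function $r:\mathbb R^n\to[0,\infty)$. We put $O_r=\{r>0\}$. There is a scale $\hat r$, smooth on $O_r$, with $r/c_n\le\hat r\le r$ and $|D^2\hat r|\le1/r$. One can take a small multiple of the regularized distance [14, Ch. VI] from $(b,0)$ to the epigraph of $r$.

Fix a smooth probability density $k_0$ supported in the unit ball. For $0<\theta\le1/2$ put
$$M_\theta a(b)=\int a(b+\theta\hat r(b)\zeta)\,k_0(\zeta)\,d\zeta .$$
If $a:\mathbb R^n\to E$ is $L$-Lipschitz, then $M_\theta a$ is $2L$-Lipschitz and
$$\|M_\theta a-a\|\le\theta Lr,\qquad \|D^2M_\theta a\|\le c_nL/(\theta r)\ \text{ on }O_r. \tag{2.2}$$
If $a$ is also $L'$-Lipschitz in one coordinate, then $M_\theta a$ is $(L'+\theta L)$-Lipschitz in that coordinate.

**Definition 2.2.** A continuous $\phi:O_r\times E\to\mathbb R$ is *$K$-regular at scale $r$* if, for every $b_0\in O_r$, on the set $\{|b-b_0|<r(b_0)/2\}\times E$ it is $K$-Lipschitz in $b$ and $\phi(b,y)+K|b|^2/r(b_0)$ is jointly convex.

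Regularity passes to smaller scales and to the envelopes of Lemma 2.1. The constants add under sums. We shall use the following criterion.

**(R)** Let $\phi$ be continuous, and locally Lipschitz in $b$. Suppose that at every $(b_0,y_0)$ it is locally touched from below by a function $u(b)+p(y)$, where $p\in E^*$, $u$ is $C^2$, $|Du(b_0)|\le K$ and $|D^2u(b_0)|\le K/r(b_0)$. Then $\phi$ is $K$-regular.

This follows by restriction to segments from the second derivative test for convexity. In particular, a convex Lipschitz function evaluated at $a(b)$ plus a bounded linear function of $y$ is regular whenever $\|Da\|$ and $r\|D^2a\|$ are bounded.

For regular $\phi$, we denote by $\partial\phi(b_0,y_0)\subset\mathbb R^n\times E^*$ the subdifferential at $(b_0,y_0)$ of the convex function $\phi+K|b-b_0|^2/r(b_0)$. It obeys the sum rule. If $y_0$ is $s$-stationary for $\phi(b_0,\cdot)$, it contains a pair $(\mu,p)$ with $\|p\|\le s$.

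## 3 The selection theorem. Treatment of the kinks

**Theorem 3.1.** For every $n\ge0$ there is a constant $C_n$ with the following property. Let $E$ be a Banach space and $K,s>0$. Let $\phi$ be $K$-regular at a scale $r$ on $\mathbb R^n$, with
$$\phi(b,0)\le\inf\phi(b,\cdot)+Kr(b)\qquad(b\in O_r).$$
Then there is a $(C_nK/s)$-Lipschitz map $y:\mathbb R^n\to E$, with $\|y\|\le C_nKr/s$, such that $y(b)$ is $s$-stationary for $\phi(b,\cdot)$ for every $b\in O_r$. Moreover, $y$ is Fréchet differentiable on $O_r$ outside a thin set.

For $n=0$ this is Ekeland's principle. Throughout Sections 3 and 4 we take $n\ge1$ and assume the theorem for $n-1$ and all Banach spaces.

Call $(\phi,r)$ *normalized* if it satisfies the hypotheses with $K=1$ and $\phi$ is $1$-Lipschitz in $y$. We fix a normalized pair.

**Definition 3.2.** A *penalty* at scale $\rho$ with constant $K$ is a function $P$ on $\mathbb R^n\times E$ which is convex and Lipschitz in $y$, $K$-Lipschitz in $b$, $K$-regular at scale $\rho$, and $C^2$ in $b$ on $O_\rho$ with $|D_b^2P|\le K/\rho$. Its Lipschitz constant in $y$ is its *force*.

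A *state* with constant $K\ge1$ is a triple $(P,a,\rho)$ formed by a scale $\rho\le r$, such a penalty $P$ of force at most $1/4$, and a $K$-Lipschitz map $a:\mathbb R^n\to E$ with $\|a\|\le Kr$, for which $\psi=\phi+P$ satisfies
$$\psi(b,y)\ge\psi(b,a(b))+\|y-a(b)\|/K-K\rho(b)\qquad(b\in O_r,\ y\in E). \tag{3.1}$$

For example, $(\|y\|/8,0,r)$ is a state with constant $8$. In any state, $a(b)$ minimizes $\psi(b,\cdot)$ where $\rho(b)=0$. If $s\le1/(2K)$, every $s$-stationary point of $\psi(b,\cdot)$ lies within $2K^2\rho(b)$ of $a(b)$.

**Lemma 3.3.** Let $a$ be $L$-Lipschitz, and $L'$-Lipschitz in a coordinate $t$. With $M_\theta$ taken at scale $\rho$, put
$$A(\cdot,y)=s\,M_\theta\big(\|y-M_\theta a(\cdot)\|\big).$$
Then $A$ is a penalty at scale $\rho$ with force at most $s$ and constant $C(s,\theta,L)$. It is $s(L'+3\theta L)$-Lipschitz in $t$, and it differs from $s\|y-a(b)\|$ by at most $3s\theta L\rho(b)$.

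*Proof.* The function $A$ is an average of the functions $s\|y-a_\zeta(b)\|$, where $a_\zeta(b)=(M_\theta a)(b+\theta\hat\rho(b)\zeta)$. They are uniformly regular by (R) and (2.2). The other claims follow by applying the properties of $M_\theta$ twice. ∎

Write $b=(c,t)\in\mathbb R^{n-1}\times\mathbb R$. A function $h(t,y)$ is *$\delta$-convex* if, for $x_i=(t_i,y_i)$ and $x_\lambda=(1-\lambda)x_0+\lambda x_1$ with $0\le\lambda\le1$,
$$h(x_\lambda)\le(1-\lambda)h(x_0)+\lambda h(x_1)+2\delta\lambda(1-\lambda)|t_1-t_0|.$$
This holds if $h$ is a jointly convex function plus one which is convex in $y$ and $\delta$-Lipschitz in $t$. It implies
$$h(x_1)-h(x_0)\ge\limsup_{\lambda\downarrow0}\frac{h(x_\lambda)-h(x_0)}{\lambda}-2\delta|t_1-t_0|. \tag{3.2}$$

The next lemma is the only place where the induction hypothesis is used. Its first step adapts the classical construction of hypersurfaces covering the kinks of a convex function ([17], [5, Ch. 4]).

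**Lemma 3.4.** Let $(P,a,\rho)$ be a state with constant $K$, and let $0<\delta\le1$. Suppose that $Q=\{|c|\le4\ell,\ |t|\le4\ell\}\subset O_r$ and $\rho\le\ell$ on $Q$. Let $h=\psi+\kappa(t)$, with $\kappa$ convex and $K$-Lipschitz. Assume on $Q$ that $h(c,\cdot,\cdot)$ is $\delta$-convex, and that both functions $h\pm\delta t$ are nondecreasing in $|t|$ on each of the two intervals $|t|\ge2\ell$.

Then there is $s_0=s_0(n,K,\delta)>0$ such that for $0<s\le s_0$ there are $C(K,\delta,s)$-Lipschitz maps $\tau:\mathbb R^{n-1}\to[-3\ell,3\ell]$ and $z:\mathbb R^{n-1}\to E$ with
$$h(c,t,y)\ge h(c,\tau(c),z(c))-8\delta|t-\tau(c)|-s\|y-z(c)\| \tag{3.3}$$
for $|c|\le2\ell$, $|t|\le4\ell$ and $y\in E$.

*Proof.* Assume $s<\delta$ and $s\le1/(2K)$. Let $\Pi$ be a smooth map of $\mathbb R^{n-1}$ into $\{|c|\le3\ell\}$, equal to the identity on $\{|c|\le2\ell\}$, with $|D^j\Pi|\le c_n\ell^{1-j}$ for $j=1,2$. Put
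$$I=[-4\ell,4\ell],\qquad h_c(t,y)=h(\Pi c,t,y),\qquad v_c(t)=\inf_yh_c(t,y).$$

*Step 1: a first hypersurface.* Let $m_\pm(c)=\min_I(v_c(t)\pm\delta t)$, attained at points $t_\pm\in[-2\ell,2\ell]$. Define
$$t^0(c)=\frac{m_+(c)-m_-(c)}{2\delta}.$$
This function is $C(K,\delta)$-Lipschitz. Testing each minimum at the other minimizer gives $t_+\le t^0\le t_-$.

The function $v_c$ is $\delta$-convex. Thus, of two adjacent chords, the slope of the left one exceeds that of the right one by at most $2\delta$. Chords with left end $t_+$ have slope at least $-\delta$, and chords with right end $t_-$ have slope at most $\delta$. Hence
$$v_c(t)\ge v_c(t^0)-3\delta|t-t^0|\qquad(t\in I). \tag{3.4}$$

*Step 2: a problem with $n-1$ parameters.* Let $x^0(c)=(\Pi c,t^0(c))$, and let $L=C(K,\delta)\ge1$ be a Lipschitz constant for it. Put $y^0=a\circ x^0$ and $R=(\rho\circ x^0)/(16L)$. Then $R$ is a scale on $\mathbb R^{n-1}$. Let $t^1=M_st^0$ and $y^1=M_sy^0$ at this scale. For $R(c)>0$ define
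$$J_c(t,y)=h_c(t,y)+4\delta|t-t^1(c)|+10K\,(t-t^1(c))^2/\hat R(c),$$
$$\Phi(c;u,y)=\min_{t\in I}\big\{J_c(t,y^1(c)+y)+\delta|t-t^1(c)-u|\big\},\qquad (u,y)\in\mathbb R\oplus_1E.$$
Since $h$ is $3K$-Lipschitz in $t$, comparison with $t=t^1$ shows that every minimizing $t$ satisfies $|t-t^1|\le R$.

We check that $\Phi$ is $C(K,\delta,s)$-regular at scale $R$. Fix $c_0$ with $R_0=R(c_0)>0$, let $b_0=x^0(c_0)$, and consider $|c-c_0|<R_0/2$. The minimum may be taken over $t=t^1(c)+u'$ with $|u'|\le2R_0$. The points $b=(\Pi c,t^1(c)+u')$ then lie within $\rho(b_0)/4$ of $b_0$.

On that ball $h+2K|b-b_0|^2/\rho(b_0)$ is convex and Lipschitz. As in (R), after substitution it becomes convex in $(c,u',y)$ upon adding $C|c|^2/R_0$. The remaining smooth term is
$$10Ku'^2/\hat R(c)-2K|b-b_0|^2/\rho(b_0).$$
Its gradient in $(c,u')$ is bounded by $C$, its Hessian is bounded by $C/R_0$, and its second derivative in $u'$ is at least $1/R_0$. So it also becomes convex upon adding a bounded multiple of $|c|^2/R_0$. The terms $4\delta|u'|+\delta|u'-u|$ are convex. Minimizing over $u'$ proves regularity.

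By (3.1) and (2.2), $\Phi(c;0,0)\le v_c(t^0)+CR$. By (3.4), $\inf\Phi(c;\cdot)\ge v_c(t^0)-CR$. Thus Theorem 3.1 for $n-1$ applies with tolerance $s$. Add $(t^1,y^1)$ to the map it provides, and call the result $(\tau,z)$. This map is $C(K,\delta,s)$-Lipschitz.

*Step 3: proof of (3.3).* If $R(c)=0$, then $(\tau,z)=(t^0,y^0)$ and $y^0$ minimizes $h_c(t^0,\cdot)$. So (3.3) follows from (3.4).

Let $R(c)>0$. As in Lemma 2.1, $s<\delta$ forces the minimum defining $\Phi$ at the selected point to be attained at $t=\tau$. Therefore $|\tau-t^1|\le R$, so that $|\tau|\le3\ell$, and $(\tau,z)$ is $s$-stationary for $J_c$ on $I\times E$.

By (3.1), both $z$ and a minimizing sequence of $h_c(t^1,\cdot)$ lie within $C(K,\delta)R$ of $y^0$. Testing stationarity on this sequence gives
$$v_c(\tau)+4\delta|\tau-t^1|\le v_c(t^1)+C(K,\delta)sR.$$
On the other hand, (3.4) and $|t^1-t^0|\le sLR$ give
$$v_c(t^1)\le v_c(\tau)+3\delta|\tau-t^1|+C(K,\delta)sR.$$
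Hence $|\tau-t^1|\le C(K,\delta)sR$. For $s_0$ small, the quadratic term of $J_c$ then has derivative at most $\delta$ in absolute value at $\tau$.

It follows that the lower derivative of $h_c$ at $(\tau,z)$ in any direction $(t',y')$ is at least $-6\delta|t'|-s\|y'\|$. Now (3.2) gives (3.3). ∎

**Lemma 3.5.** Let $(P,a,\rho)$ be a state with constant $K$, where $P$ has force at most $1/4-s^*$ and $s^*>0$. Let $0<\delta\le1$ and $1\le i\le n$. There are $K',s'>0$, depending only on $n,K,\delta,s^*$, and a state $(P+P',a',\rho')$ with constant $K'$ such that:

3.5.1. $P'$ is a penalty at scale $\rho'$ with constant $K'$ and force at most $s^*$.

3.5.2. $\rho'\le\rho$, and $O_\rho\setminus O_{\rho'}$ is thin.

3.5.3. Let $\psi'=\phi+P+P'$ and $|b'-b|<\rho'(b)$. If $(\mu,p)\in\partial\psi'(b,y)$ and $(\mu',p')\in\partial\psi'(b',y')$ satisfy $\|p\|,\|p'\|\le s'$, then $|\mu_i-\mu_i'|\le23\delta$.

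*Proof.* Let $t$ be the $i$-th coordinate, $K_0=K+1$ and $\gamma=\delta/(100K_0)$.

*Step 1: boxes.* Take a maximal family of points $b_\alpha=(c_\alpha,t_\alpha)\in O_\rho$ for which the balls with centers $b_\alpha$ and radii $\ell_\alpha/4$ are disjoint, where $\ell_\alpha=\gamma\rho(b_\alpha)$. The concentric open balls of radii $\ell_\alpha$ cover $O_\rho$. The boxes
$$Q_\alpha=\{|c-c_\alpha|\le4\ell_\alpha,\ |t-t_\alpha|\le4\ell_\alpha\}$$
form a locally finite family in $O_\rho$. By comparison of volumes, each meets at most $c_n$ others. They can therefore be divided into at most $c_n$ classes of disjoint boxes.

On $Q_\alpha$, for fixed $c$, the function $\psi$ is a convex function of $(t,y)$ minus $K_0(t-t_\alpha)^2/\rho(b_\alpha)$. This quadratic is $\delta/2$-Lipschitz there.

Call *levels* the numbers $m\in\delta\mathbb Z$ with $|m|\le K_0+1$, and put
$$\kappa_{\alpha,m}(t)=(2K_0+4)(|t-t_\alpha|-2\ell_\alpha)_+-mt.$$
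Keeping these boxes, replace $\rho$ by $\gamma\rho/2$, so that $\rho\le\ell_\alpha$ on $Q_\alpha$. This only enlarges the constant of the state, which we also make larger than the Lipschitz constants of the $\kappa_{\alpha,m}$.

Let $N$ be the number of pairs formed by a class and a level; it is at most $C(K,\delta)$. We treat these pairs successively, adding each time a penalty which is $\delta/(2N)$-Lipschitz in $t$. At every step the current $\psi$ is then $\delta$-convex on each box and $(K_0+1)$-Lipschitz in $t$. Consequently $\psi+\kappa_{\alpha,m}$ satisfies the hypotheses of Lemma 3.4, after a translation.

*Step 2: one class and one level.* Denote the current state again by $(P,a,\rho)$, and its constant by $\bar K$. For a small $s$, Lemma 3.4 gives maps $\tau_\alpha,z_\alpha$ for each box of the class. Let
$$\Sigma=\bigcup_\alpha\{(c,\tau_\alpha(c)):|c-c_\alpha|\le2\ell_\alpha\},\qquad \rho^+=\min\{\rho,\operatorname{dist}(\cdot,\Sigma)\}.$$
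By local finiteness, $O_\rho\setminus O_{\rho^+}\subset\Sigma$, and $\Sigma$ is thin.

Put $\xi_\alpha(c)=z_\alpha(c)-a(c,\tau_\alpha(c))$. On $\Sigma$ the point $z_\alpha(c)$ is $s$-stationary, so $\|\xi_\alpha\|\le2\bar K^2\rho$ there. For $b=(c,t)\in Q_\alpha$, let $\xi(b)$ be the radial retraction of $\xi_\alpha(c)$ onto the ball with center $0$ and radius
$$2\bar K^2\min\{\rho(b),\operatorname{dist}(b,\partial Q_\alpha)\}.$$
Set $\xi=0$ outside the boxes of the class, and $a^+=a+\xi$.

Radial retraction is $2$-Lipschitz in the vector and $1$-Lipschitz in the radius. So $a^+$ is $C(\bar K,\delta,s)$-Lipschitz, while its Lipschitz constant in $t$ is at most $3\bar K^2$, *independently of $s$*. Also $a^+=z_\alpha(c)$ on $\Sigma\cap Q_\alpha$.

Consider on $O_r$ the function
$$\psi(b,a^+(b))-\inf_y\{\psi(b,y)+s\|y-a^+(b)\|\}.$$
It is at most $C\rho$ by (3.1). It is locally $C$-Lipschitz and vanishes on $\Sigma$. Hence it is at most $C\rho^+$, where $C=C(\bar K,\delta,s)$.

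Let $A$ be the penalty of Lemma 3.3 built from $a^+$ and $\rho^+$, with $3s$ in place of $s$. The last estimate gives
$$(\psi+A)(b,y)\ge(\psi+A)(b,a^+(b))+2s\|y-a^+(b)\|-C\rho^+(b).$$
Choose first $s$, and then $\theta$ in Lemma 3.3, so small that $A$ is $\delta/(2N)$-Lipschitz in $t$. Require also that $s$ be at most one sixth of its previous value, and at most $s^*/6$ at the first step. Then $(P+A,a^+,\rho^+)$ is a state.

*Step 3: conclusion.* After the $N$ steps, 3.5.1 and 3.5.2 hold. Let $s'$ be the last value of $s$. All the choices can be made to depend only on $n,K,\delta,s^*$.

Fix $\alpha$, $m$ and $c$ with $|c-c_\alpha|\le2\ell_\alpha$. Let $\tau,z,s$ be the objects of the corresponding step, and put $h'=\psi'+\kappa_{\alpha,m}$. The penalty of that step equals $3s\|y-z\|$ at $(c,\tau)$. The later penalties have total force at most $s$. So (3.3) gives, on $Q_\alpha$,
$$h'(c,t,y)\ge h'(c,\tau,z)-9\delta|t-\tau|+s\|y-z\|.$$

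Suppose that $\rho'(c,t)>0$, $|t-t_\alpha|<2\ell_\alpha$ and $(\mu,p)\in\partial\psi'(c,t,y)$ with $\|p\|\le s'$. By (3.2),
$$h'(c,\tau,z)\ge h'(c,t,y)+(\mu_i-m)(\tau-t)-s\|y-z\|-2\delta|t-\tau|.$$
Adding the two inequalities, we obtain
$$\mu_i\ge m-11\delta\ \text{ if }t>\tau,\qquad \mu_i\le m+11\delta\ \text{ if }t<\tau. \tag{3.5}$$

Now let $b,b'$ be as in 3.5.3, and choose $\alpha$ with $|b-b_\alpha|<\ell_\alpha$. The open ball with center $b$ and radius $\rho'(b)$ lies within $2\ell_\alpha$ of $b_\alpha$. For each level it misses the corresponding graph, so $b$ and $b'$ lie on the same side of that graph. If $|\mu_i-\mu_i'|>23\delta$, some level would lie between $\mu_i$ and $\mu_i'$ at distance more than $11\delta$ from both. This contradicts (3.5). ∎

## 4 Proof of the selection theorem

**Lemma 4.1.** Let $0<\delta\le1$. There are $\theta_0=\theta_0(n,\delta)>0$ and a state $(P,a,\rho)$ with constant $C(\delta)$ such that $O_r\setminus O_\rho$ is thin and the function $w(b)=\inf(\phi+P)(b,\cdot)$ has the following property. For every $b\in O_\rho$ there is $\mu\in\mathbb R^n$ with
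$$|w(b')-w(b)-\mu\cdot(b'-b)|\le c_n\delta|b'-b|\qquad\text{if }|b'-b|\le\theta_0\rho(b). \tag{4.1}$$

*Proof.* Start from $P_0=\|y\|/8$ and apply Lemma 3.5 for $i=1,\dots,n$. This gives penalties $P_i$ and numbers $s_i'$. Choose the successive $s^*$ so that $P=P_0+\dots+P_n$ has force at most $1/4$, and so that the forces of $P_{i+1},\dots,P_n$ add up to at most $s_i'/2$. Below, $C=C(\delta)$.

Fix $b\in O_\rho$, write $\rho=\rho(b)$, and let $|b'-b|\le\theta_0\rho$, where $\theta_0\le1/100$. For $\varepsilon>0$ choose an $\varepsilon$-stationary $y$ with $\psi(b,y)\le w(b)+\varepsilon$. Choose $(\mu,p)\in\partial\psi(b,y)$ with $\|p\|\le\varepsilon$. Choose $y',\mu',p'$ in the same way at $b'$. By (3.1), $y$ and $y'$ stay bounded as $\varepsilon\to0$. The symbol $o(1)$ refers to this limit.

Split both subgradients according to $\psi=\phi+P_0+\dots+P_n$. For a summand $U$, whose part at $(b,y)$ is $(\nu,q)$, put
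$$D_U=U(b',y')-U(b,y)-\nu\cdot(b'-b)-q(y'-y).$$
Regularity gives $D_U\ge-C\theta_0\rho$. The sum of all the $D_U$ is at most $C\theta_0\rho+o(1)$, because $w$ is $C$-Lipschitz near $b$. So each $D_U$ is at most $C\theta_0\rho+o(1)$.

Let $U=P_j$, with part $(\nu',q')$ at $(b',y')$, and let $|\zeta|=\sqrt{\theta_0}\,\rho$. Regularity and the bound on $D_b^2P_j$ give
$$U(b',y')-D_U+\nu\cdot\zeta-C\theta_0\rho\le U(b'+\zeta,y')\le U(b',y')+\nu'\cdot\zeta+C\theta_0\rho.$$
Hence $|\nu-\nu'|\le C\sqrt{\theta_0}+o(1)$.

The parts belonging to $\phi+P_0+\dots+P_i$ have $E^*$-components of norm at most $s_i'/2+\varepsilon$. For small $\varepsilon$, 3.5.3 applies to them. Therefore
$$|\mu_i-\mu_i'|\le23\delta+C\sqrt{\theta_0}+o(1)\qquad(i=1,\dots,n).$$
The subgradient inequalities at $(b,y)$ and $(b',y')$ bound the left side of (4.1) by
$$(|\mu-\mu'|+C\theta_0)|b'-b|+o(1).$$
Choose $\theta_0$ with $C\sqrt{\theta_0}\le\delta$. Finally let $\varepsilon\to0$ along a sequence, independent of $b'$, for which $\mu$ converges. ∎

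**Proposition 4.2.** There is a constant $\Lambda=\Lambda(n)$ with the following property. For every normalized pair $(\phi,r)$ there are a normalized pair $(\phi_1,r_1)$ and a $\Lambda$-Lipschitz map $u:\mathbb R^n\to E$ such that:

4.2.1. $r_1\le r$, the set $O_r\setminus O_{r_1}$ is thin, $\|u\|\le\Lambda r$, and $u$ is smooth on $O_{r_1}$.

4.2.2. If $b\in O_r\setminus O_{r_1}$, then $u(b)$ is $\frac12$-stationary for $\phi(b,\cdot)$.

4.2.3. If $b\in O_{r_1}$ and $y$ is $\frac12$-stationary for $\phi_1(b,\cdot)$, then $u(b)+y/2$ is $\frac12$-stationary for $\phi(b,\cdot)$.

*Proof.* Take the state of Lemma 4.1, for a number $\delta=\delta(n)$ fixed at the end. The constants $c_n$ do not depend on $\delta$, whereas $C=C(\delta)$. Let $\theta>0$ be small in terms of $n$ and $\delta$, with $\sqrt\theta\le\theta_0$. Put $\sigma=\theta\hat\rho$ and $\lambda=\theta^{-1/2}$.

*Step 1: an average.* Let $\chi$ be smooth and even, with $0\le\chi\le1$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Let $k$ be the probability density proportional to $\chi(\zeta/\lambda)\exp(-\sqrt{1+|\zeta|^2})$. For $b\in O_\rho$ define
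$$\mathcal AH(b)=\int H(b+\sigma(b)\zeta)\,k(\zeta)\,d\zeta.$$
This operator fixes affine functions, and the first two absolute moments of $k$ are at most $c_n$.

We have $|D^jk|\le c_n(k+e^{-\lambda/2})$ for $j\le2$. Also $\lambda|D\sigma|\le1$ and $\lambda\sigma|D^2\sigma|\le1$. Differentiating the kernel $\sigma(b)^{-n}k((b'-b)/\sigma(b))$ therefore gives, for continuous $H$ and $j=1,2$,
$$\sigma(b)^j|D^j\mathcal AH(b)|\le c_n\mathcal A|H|(b)+c_n\lambda^ne^{-\lambda/2}\sup_{|b'-b|\le\lambda\sigma(b)}|H(b')|. \tag{4.2}$$

By a partition of unity and convexity in $y$, there is a continuous $z:O_\rho\to E$ with $\psi(b,z(b))\le w(b)+\delta\sigma(b)$. By (3.1), $\|z-a\|\le C\rho$. Put $u=\mathcal Az$ on $O_\rho$ and $u=a$ elsewhere.

Then $\|u-a\|\le C\rho$. Applying (4.2) to $z$ minus a constant gives $\|Du\|\le C/\theta$ on $O_\rho$. Thus $u$ is $\Lambda$-Lipschitz on $\mathbb R^n$ and $\|u\|\le\Lambda r$, with $\Lambda=C(\delta,\theta)$.

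By (4.1), $|\mathcal Aw-w|\le c_n\delta\sigma$. Jensen's inequality holds for the regular function $\psi$ with an error at most $C\sigma^2/\rho$, which is at most $\delta\sigma$ for small $\theta$. Hence
$$\psi(b,u(b))\le w(b)+c_n\delta\sigma(b). \tag{4.3}$$

*Step 2: the new function.* On $O_\rho\times E$ let
$$\phi'(b,y)=\inf_{y'}\Big\{\psi(b,u(b)+y')+\tfrac15\|y'\|+\tfrac1{10}\|y-y'\|\Big\}-\mathcal Aw(b).$$
It is locally Lipschitz, and it is convex and $\frac1{10}$-Lipschitz in $y$. By (4.3), $\phi'(b,0)\le\inf\phi'(b,\cdot)+c_n\delta\sigma(b)$. We claim that $\phi'$ is $c_n\delta$-regular at scale $\sigma$.

For $q\in E^*$ put
$$w_q(b)=\inf_y\{\psi(b,y)-q(y)\},\qquad h_q=w_q+q\circ u-\mathcal Aw.$$
Whenever $\|p\|\le\frac1{10}$ and $\|q-p\|\le\frac15$, we have
$$\phi'(b,y)\ge p(y)+h_q(b). \tag{4.4}$$

Fix $(b_0,y_0)$, write $\sigma_0=\sigma(b_0)$ and $\rho_0=\rho(b_0)$, and let $p$ be a subgradient of $\phi'(b_0,\cdot)$ at $y_0$. Fenchel duality gives
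$$\phi'(b_0,y_0)-p(y_0)=\max_{\|q-p\|\le1/5}h_q(b_0).$$
Let $q$ be a maximizer. Since $0$ is a competitor, $h_q(b_0)\ge-c_n\delta\sigma_0$.

The function $w_q$ is finite at $b_0$ and inherits the regularity of $\psi$. So there is a $C$-Lipschitz affine function $l$ with $l(b_0)=w_q(b_0)$ and
$$w_q(b)\ge l(b)-C|b-b_0|^2/\rho_0\qquad(|b-b_0|<\rho_0/2).$$
Let $H=w-q\circ z-l$. On the same ball,
$$H(b)\ge-\delta\sigma(b)-C|b-b_0|^2/\rho_0,$$
while $\mathcal AH(b_0)=-h_q(b_0)\le c_n\delta\sigma_0$. For small $\theta$, these two inequalities give $\mathcal A|H|(b_0)\le c_n\delta\sigma_0$.

The oscillation of $H$ on the ball is at most $C\rho_0$, so $|H|\le C\rho_0\le C\lambda^2\sigma_0$ there. Take $\theta$ so small that $C\lambda^{n+2}e^{-\lambda/2}\le\delta$. Then (4.2) yields
$$|D\mathcal AH(b_0)|\le c_n\delta,\qquad |D^2\mathcal AH(b_0)|\le c_n\delta/\sigma_0.$$
By (4.4), the function
$$p(y)-\mathcal AH(b)-C|b-b_0|^2/\rho_0$$
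touches $\phi'$ from below at $(b_0,y_0)$. Since $C/\rho_0\le\delta/\sigma_0$ for small $\theta$, the claim follows from (R).

*Step 3: rescaling.* Fix $\delta$ so that the bounds $c_n\delta$ in Step 2 are at most $1/20$. Put $r_1=\sigma$ and $\phi_1(b,y)=20\,\phi'(b,y/2)$. This pair is normalized, and 4.2.1 holds.

If $b\in O_r$ and $r_1(b)=0$, then $u(b)=a(b)$ minimizes $\psi(b,\cdot)$. As $P$ has force at most $1/4$, this gives 4.2.2.

If $y$ is $\frac12$-stationary for $\phi_1(b,\cdot)$, then $y/2$ is $\frac1{20}$-stationary for $\phi'(b,\cdot)$. By Lemma 2.1, $u(b)+y/2$ is stationary for $\phi(b,\cdot)$ with tolerance $\frac1{20}+\frac15+\frac14=\frac12$. ∎

*Proof of Theorem 3.1.* Replace $\phi$ by its envelope in $y$ of slope $2s$, divide it by $K$, and multiply the norm of $E$ by $2s/K$. By Lemma 2.1, it is then enough to treat a normalized pair with tolerance $1/2$.

Iterate Proposition 4.2 from $(\phi_0,r_0)=(\phi,r)$. We obtain pairs $(\phi_j,r_j)$ and $\Lambda$-Lipschitz maps $u_j$ with $\|u_j\|\le\Lambda r_j$. Set
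$$y=\sum_{j\ge0}2^{-j}u_j.$$
This map is $2\Lambda$-Lipschitz, and $\|y\|\le2\Lambda r$.

Let $b\in O_r$. If $r_{j+1}(b)=0<r_j(b)$ for some $j$, the series stops at $j$. Then $y(b)$ is $\frac12$-stationary by 4.2.2 and 4.2.3. These points form a thin set.

Otherwise all the $r_j(b)$ are positive. Ekeland's principle gives $\frac12$-stationary points $y_j$ of $\phi_j(b,\cdot)$ with $\|y_j\|\le2r(b)$. By 4.2.3, the points
$$\sum_{i<j}2^{-i}u_i(b)+2^{-j}y_j$$
are $\frac12$-stationary for $\phi(b,\cdot)$, and so is their limit $y(b)$. Moreover, every partial sum of the series is smooth near $b$, and the Lipschitz constants of the remainders tend to zero. Hence $y$ is Fréchet differentiable at $b$. This completes the induction. ∎

## 5 Sensitivity and dual solutions

**Proposition 5.1.** Let $V$ be any multifunction from $B$ to $Y$ which has a convex graph and satisfies (A2). Let $0<\eta\le1$. Then $V$ has a locally Lipschitz selection $F$, Fréchet differentiable outside a thin set, such that each $F(b)$ minimizes over $V(b)$ some $T_b\in Y^*$ with $\|T_b-T\|\le\eta$.

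If $V$ is $K$-Lipschitz for the Hausdorff distance, with $K>0$, then $F$ can be taken $(16C_nK/\eta)$-Lipschitz. In both cases, if $y_0$ minimizes $T$ over $V(b_0)$, one can also require $F(b_0)=y_0$.

*Proof.* Let $v(b)=\inf T(V(b))$. Choose $b_0\in B$ and $y_0\in V(b_0)$, and put $\varepsilon_0=Ty_0-v(b_0)$. Define the jointly convex function
$$\phi(b,y)=\inf_{y'\in V(b)}\Big\{Ty'+\tfrac\eta2\|y'-y_0\|+\tfrac\eta2\|y'-y_0-y\|\Big\}.$$
Then $\phi(b_0,0)\le\inf\phi(b_0,\cdot)+\varepsilon_0$.

Suppose that $y$ is $\eta/4$-stationary for $\phi(b,\cdot)$. By Lemma 2.1, $y_0+y$ belongs to $V(b)$ and minimizes $T+\eta\|\cdot-y_0-y\|$ there. By the sum rule, it minimizes some $T_b$ with $\|T_b-T\|\le\eta$. So we need a regular choice $y(b)$ of such points, and then we put $F=y_0+y$.

Assume first that $V$ is $K$-Lipschitz. Then $\phi$ is $2K$-Lipschitz in $b$. Extend it to $\mathbb R^n\times Y$ by $\inf_{b'\in B}\{\phi(b',y)+2K|b-b'|\}$. Theorem 3.1 applies with constant $4K$, tolerance $\eta/4$ and scale $r(b)=|b-b_0|+\varepsilon_0/(4K)$.

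In the general case, write $\phi(b,y)=\sup_{\|p\|\le\eta/2}\{w_p(b)+p(y)\}$, where
$$w_p(b)=\inf_{y'\in V(b)}\Big\{Ty'+\tfrac\eta2\|y'-y_0\|-p(y'-y_0)\Big\}.$$
The convex functions $w_p$ lie between $v$ and $\inf_{V(b)}(T+\eta\|\cdot-y_0\|)$. Both bounds are finite and convex on $B$, so the $w_p$ are locally equi-Lipschitz. Hence there is a continuous $N:B\to[1,\infty)$ which bounds both $\phi(b,0)-\inf\phi(b,\cdot)$ and, uniformly in $y$, the local Lipschitz constant of $\phi(\cdot,y)$ at $b$.

There is a diffeomorphism $\beta:\mathbb R^n\to B$ with $\beta(0)=b_0$ such that, for large $|\xi|$,
$$N(\beta(\xi))\le|\xi|,\qquad N(\beta(\xi))\,|D^j\beta(\xi)|\le|\xi|^{1-j}\quad(j=1,2).$$
Indeed, compose any diffeomorphism sending $0$ to $b_0$ with a radial diffeomorphism of $\mathbb R^n$ which equals $\omega(\log|\xi|)\,\xi/|\xi|$ for large $|\xi|$, where $0<\omega'\le1$ and $|\omega''|\le1$. Then $N(\beta(\xi))$ and $|\xi|^j|D^j\beta(\xi)|$ are bounded by a fixed increasing function of $\omega(\log|\xi|)$. It suffices that $\omega$ tend to infinity slowly enough.

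By (R), the function $\phi(\beta(\xi),y)$ satisfies the hypotheses of Theorem 3.1 at scale $|\xi|+\varepsilon_0$, with some finite constant. Composing the resulting map with $\beta^{-1}$ gives $y$.

In both cases, if $\varepsilon_0=0$ the scale vanishes at the base point. Then $F(b_0)=y_0$, and we take $T_{b_0}=T$. ∎

**Theorem 5.2.** Assume (A1) and (A2), and let $0<\eta<\eta_0$. For every $b\in B$ one can choose a weight $T_b$ with $\|T_b-T\|\le\eta$ and a $T_b$-optimal solution $x_b$ of (2.1) so that $F(b)=f(x_b)$ satisfies:

5.2.1. $F$ is locally Lipschitz, and Fréchet differentiable outside a thin set.

5.2.2. Wherever $F'(b)$ exists, $-F'(b)$ is a dual $T_b$-optimal solution.

5.2.3. If the value sets are $K$-Lipschitz on $B$, with $K>0$, then $F$ is $(16C_nK/\eta)$-Lipschitz.

The choice can be made to pass through any prescribed $T$-optimal solution at one point of $B$.

*Proof.* Take $F$ and $T_b$ from Proposition 5.1. By (A1), $T_b$ is strictly positive. Its minimizer $F(b)$ over $V(b)$ is therefore of the form $f(x_b)$, with $x_b$ a $T_b$-optimal solution. Only 5.2.2 remains to be proved.

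Fix a point $b$ of differentiability, and put $S=T_b$ and $G=-F'(b)$. The function
$$v_S(b')=\inf\{Sf(x):x\in\Omega,\ g(x)\le b'\}$$
is convex and nonincreasing on $\mathbb R^n$. It is at most $SF$ on $B$, with equality at $b$. Hence it has a subgradient at $b$, and that subgradient must be $SF'(b)$.

Monotonicity gives $SG\ge0$. The subgradient inequality at $b'=g(x)$ gives
$$Sf(x)+SG(g(x))\ge SF(b)+SG(b)\qquad(x\in\Omega).$$
The reverse inequality holds at $x_b$, because $g(x_b)\le b$. Thus
$$d(S,G)=S\big(F(b)-F'(b)b\big), \tag{5.1}$$
and so $S\Psi(S,G)=SF(b)$. Testing at $x_b$ shows that every dual feasible $G_1$ satisfies $S\Psi(S,G_1)\le SF(b)$. ∎

**Remark.** The constant $K$ is elementary to estimate. Suppose that $f(\Omega)$ has diameter $D$, and that the program is feasible for all right side vectors within distance $\varrho$ of $B$. Convexity then gives $K\le D/\varrho$.

For $m$ objectives with weights $w_i>0$, use the norm $\sum w_i|y_i|$, for which $\eta_0=1$. Changing each weight by a factor in $[1-\eta,1+\eta]$, we obtain
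$$\sum_{i=1}^mw_i|F_i(b)-F_i(b')|\le\frac{16C_nD}{\eta\varrho}\,|b-b'|.$$
The number $m$ does not appear. The theorem also applies to objectives with values in $L^1$ or in a space of measures.

Following [4], call the program *$p$-homogeneous* if $\Omega$ is a cone and $f,g$ are positively homogeneous of the same degree $p\ne0$. Linear programs are of this type. For a fixed weight, [4, Theorem 3.7] assumes that $F$ is differentiable and identifies homogeneity of $F$ as the criterion for association. With a variable weight, both properties can be obtained.

**Theorem 5.3.** Assume (A1) and (A2), and let $0<\eta<\eta_0$. Suppose that the program is $p$-homogeneous and that $B\ne\mathbb R^n$ is an open convex cone. Then weights $T_b$ with $\|T_b-T\|\le\eta$ and $T_b$-optimal solutions $x_b$ can be chosen so that 5.2.1 and 5.2.2 hold, $F$ is homogeneous of degree $1$, and $T_b$ is homogeneous of degree $0$. Outside a thin set, $-F'(b)$ is a dual solution associated to $x_b$.

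*Proof.* We have $V(tb)=tV(b)$ for $t>0$. Choose a linear functional $l$ which is positive on $B$. Apply Proposition 5.1, in dimension $n-1$, to the slice $B\cap\{l=1\}$. Extend $F$ with degree $1$ and $T_b$ with degree $0$.

The cone over a thin subset of the slice is thin, so 5.2.1 holds. The previous proof gives $x_b$, 5.2.2 and (5.1). Euler's formula $F'(b)b=F(b)$ now yields $d(T_b,-F'(b))=0$. Therefore $\Psi(T_b,-F'(b))=F(b)$. ∎

## 6 The role of the assumptions

In the first two examples $Y$ is the Euclidean plane, $Y_+=\{(u,t):t\ge|u|\}$, $T(u,t)=t$, and there is one inequality constraint.

**Example 6.1.** *The weight cannot be kept fixed.* Let $\Omega=[-1,1]^2$, $B=(-1,1)$, $g(u,z)=z$ and
$$f(u,z)=\Big(u,\ \frac{z_+^2}{2+u}+\frac{z_-^2}{2-u}-3z\Big).$$
The second component is convex, and strictly decreasing in $z$. For $b\ne0$ the only $T$-optimal solution is $(\operatorname{sign}b,b)$. So every choice of $T$-optimum values is discontinuous at $0$.

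**Example 6.2.** *The order $1/\eta$ is optimal.* Let $0<\eta<1/2$ and $\Omega=\{(u,t):t+2\eta u\ge0\}$. Let $f$ be the identity and $g(u,t)=2\eta u-t$. The value sets
$$V(b)=\{t\ge\max(-2\eta u,\ 2\eta u-b)\}$$
are $1$-Lipschitz. Every weight within $\eta$ of $T$ is minimized only at the vertex $(b/(4\eta),-b/2)$. The Lipschitz constant of $F$ is therefore at least $1/(4\eta)$.

**Example 6.3.** *The theorem fails with infinitely many constraints.* Let the operator $q:\ell^1\to\ell^2$ map the open unit ball onto the open unit ball. Take $Y=\ell^1\oplus_\infty\mathbb R$, $Y_+=\{(x,t):t\ge\|x\|\}$ and $T(x,t)=t$. Minimize $f(x,z)=(x,\|qx-z\|)$ subject to $z=b$, where $b\in\ell^2$.

The value sets $\{t\ge\|qx-b\|\}$ are closed and $1$-Lipschitz. Since $\|qx-b\|=\operatorname{dist}(x,q^{-1}(b))$, every solution which is optimal for a weight at distance less than $1/2$ from $T$ satisfies $qx=b$.

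A Gâteaux differential of $F$ at a single point would give a bounded linear right inverse of $q$. This is impossible, because $\ell^2$ does not embed in $\ell^1$. Lipschitz maps from open subsets of $\ell^2$ into $\ell^1$ have points of Gâteaux differentiability [5, Ch. 6], so $F$ is not Lipschitz on any nonempty open set either.

## 7 Conclusions

Under (A1) and (A2), a convex program with finitely many constraints admits a choice of efficient values with the first order regularity of a scalar value function. The weight has to move, but by as little as one wishes. For Lipschitz value sets, the resulting sensitivity is bounded in terms of that Lipschitz constant, the tolerance and the number of constraints. For homogeneous programs on a proper open convex cone, the choice can also satisfy the homogeneity criterion of [4].

The regularity concerns $F$ only, and we claim none for $x_b$ or $T_b$. The proof gives a very large constant $C_n$, whose true growth we have not determined. Cones without a bounded base, and the lattice-valued weights allowed in [4], are not covered by Theorem 5.2.
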